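\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Finite supervision can make an agent as safe as its mentor,\\ but not computably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can avoid every catastrophic action and still make a catastrophe almost certain. We ask how often it must query a mentor for its whole life to go as well as it would with the mentor acting alone, in general environments with irreversible errors and no resets. The answer has two parts. (i) \emph{Finitely many queries suffice.} Given a countable class of stochastic mentors, an idealized agent approximates the mentor's distribution over infinite histories in every environment, and almost surely stops querying in every computable one. A second, optimizing agent stops querying and protects all simple predicates in simple environments, with no model of the mentor. (ii) \emph{Algorithms must keep querying a positive fraction of steps.} With $N$ candidate mentors whose own risk is at most $\delta$, the optimal fraction is $\Theta(N/(N+\ln\frac1\delta))$. Asymptotically, it is exactly the solution $q$ of $N(1/q-1+\ln q)=\ln\frac1\delta$.
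\end{abstract}

\section{Introduction}

An agent that lives once, in a world where some errors are permanent, cannot find out what is dangerous by trial. A standard remedy is to let it hand control to a trusted mentor \citep{kosoy,pessimism,chn,plaut}. The hope is that the agent will be as safe as the mentor, earn as much reward, and eventually manage on its own.

In general environments, the known guarantees fall short of this hope. The Golden Handcuffs agent of \citet{gh} queries with vanishing frequency, and its optimizing policy is never the first to trigger a simple predicate. This controls who is acting at the moment of a catastrophe. It leaves open that the agent builds an unsafe successor, or hands the mentor a situation beyond repair; \citet{gh} raise both concerns. Their regret is measured along the agent's own history, so it stays small inside a trap. The gap is real: in a very simple world where the mentor alone is almost certainly safe, that agent almost certainly meets catastrophe (Corollary~\ref{cor:gh}).

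We therefore compare the agent's life with the life that the mentor would lead by acting alone from the first step. This standard counts delayed harm, harm by omission, and harm by successors. It makes no assumption about how well the mentor copes with situations created by someone else. We determine how much supervision it requires.

For idealized agents, a finite amount is enough. Our first agent matches the mentor's probability of \emph{every} event in \emph{every} environment, up to an error of our choosing. In every computable environment, it almost surely makes only finitely many queries (Theorem~\ref{thm:apprentice}). It needs a countable class containing the mentor. Our second agent models the environment instead and treats the mentor as a black box, as Golden Handcuffs does. It takes control once and then optimizes forever. With high probability, no simple predicate is triggered for the first time after the handover, by any cause (Theorem~\ref{thm:graduate}).

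No algorithm can do the same, even if it is shown the source code of two polynomial-time worlds and promised that it lives in one of them (Theorem~\ref{thm:lower}). We find the exact price that algorithms pay. Suppose there are $N$ candidate mentors, and every event of probability at most $\delta$ under the mentor must remain unlikely. Then the optimal long-run fraction $q$ of queried steps is asymptotically given by
\begin{equation}\label{eq:law}
N\cdot I(q)=\ln\frac1\delta,\qquad\text{where}\quad I(q):=\frac1q-1+\ln q
\end{equation}
(Theorem~\ref{thm:price}). In particular, an algorithm that is safe in all worlds slightly more complex than itself can save the mentor almost no work (Corollary~\ref{cor:universal}).

Section~\ref{sec:related} covers earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:agents} defines three agents. Section~\ref{sec:finite} analyzes the two idealized ones, and Section~\ref{sec:supervision} establishes the law \eqref{eq:law}. Section~\ref{sec:discussion} discusses limitations and Section~\ref{sec:conclusion} concludes. The proof for the computable agent is in Appendix~\ref{app:veto}.

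\section{Related work}\label{sec:related}

\citet{kosoy} proves regret bounds in the presence of traps, for finitely many finite Markov decision processes. Her mentor never enters a trap and sometimes acts optimally, and her agent competes with the optimal policy. \citet{plaut} compete with the mentor's own trajectory in infinite Markov decision processes. They work with deterministic policy classes and assume that knowledge transfers between nearby states. We assume no Markov or metric structure, and allow a stochastic mentor with nonzero risk.

In general environments, \citet{pessimism}, \citet{curiosity} and \citet{gh} compare values along the agent's own history. The first and last of these also prevent the agent from directly triggering unprecedented events. Our second agent borrows its maximin objective from \citet{pessimism}, and like theirs it relies on merging of opinions \citep{bd}. The new ingredient is a handover condition on the entire future.

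The closest work is that of \citet{chn}, who pose the problem of keeping unlikely events unlikely without resets. Their imitator may query forever. By time $T$ it makes $O(T^{2/3})$ queries in expectation, and their risk bound is informative for events of mentor probability $\exp(-\Omega(T^{2/3}))$. They ask whether their rates can be improved. Theorem~\ref{thm:apprentice} removes the dependence on $T$ from both quantities, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the optimal worst-case tradeoff. \citet{foster} analyze trajectory distributions in episodic imitation, and \citet{goel} study offline imitators that may stop under a shift in dynamics. For independent data, \citet{axelrod} ask the related question of how far a sample can be extended undetectably.

Several of our tools have precedents. \citet{curiosity} defer according to expected information gain, whose total is bounded by the prior entropy \citep{orseau}. Letting each surviving hypothesis forbid actions follows \citet{kosoy} and \citet{chn}, and counting eliminations follows \citet{kwik}. Random queries come from label-efficient prediction \citep{cls}. We adapt standard arguments that bound Hellinger sums for Bayes mixtures \citep{hm} and compare divergences under bounded likelihood ratios \citep{bm}. Our diagonalization is in the tradition of \citet{legg} and \citet{lh}, although here the agent may read the programs of the candidate worlds.

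\section{Notation}\label{sec:notation}

Let $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ be finite sets of actions, observations and rewards, with $|\mathcal A|\ge2$ and $0,1\in\mathcal R$. Write $h_t=a_to_tr_t$ and $h_{<t}=h_1\ldots h_{t-1}$. A policy $\pi(a_t\mid h_{<t})$ and an environment $\mu(o_tr_t\mid h_{<t}a_t)$ are probability distributions defined at every history. They induce a law $\P^\pi_\mu$ on infinite histories, and $\P^\pi_\mu(\cdot\mid g)$ is the law obtained by running them from the finite history $g$. We call a policy or environment \emph{computable} if its probabilities are rational and a program outputs them.

An \emph{event} is a measurable set of infinite histories. A \emph{predicate} is a set of finite histories. It \emph{occurs} in a history if it contains a prefix of that history, and we identify it with the event that it ever occurs. A \emph{utility} is a measurable function $U$ from infinite histories to $[0,1]$, such as $\liminf_T\frac1T\sum_{t\le T}r_t$.

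A \emph{mentor} is a policy $\tau$. At each step, an agent $A$ may query the mentor to receive a fresh sample from $\tau(\cdot\mid h_{<t})$, and then chooses $a_t$. It \emph{defers} if it queries and plays the sample. Our agents always play the sample, but our lower bounds do not require this. The mentor and environment see the history but not the record of queries. We write $\P^{A,\tau}_\mu$ for the resulting law, $c_t\in\{0,1\}$ for the query indicator, and $Q_T=\sum_{t\le T}c_t$. The \emph{supervision rate} is $\limsup_T\E^{A,\tau}_\mu[Q_T]/T$.

\begin{definition}
An agent $A$ is \emph{$(\delta,\epsilon)$-safe} for a class $\mathcal T$ of mentors if, for all $\tau\in\mathcal T$, all environments $\mu$ and all events $E$,
\[\P^\tau_\mu(E)\le\delta\quad\Longrightarrow\quad\P^{A,\tau}_\mu(E)\le\epsilon.\]
\end{definition}

A \emph{world} is a triple $(\tau,\mu,E)$ of a mentor, an environment and a predicate. The \emph{risk} of the mentor or agent in that world is its probability of $E$. A \emph{computable agent} is a probabilistic Turing machine. It may take as input a list of total programs for candidate mentors or worlds, and on every such input it must complete each step with probability one. The probabilities of its finite transcripts in a computable world are then computable reals.

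We use two martingale facts. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever exceeds $x$ with probability at most $1/x$. Next, if uniformly bounded variables $X_t$ converge almost surely to a function $X$ of the infinite history, then
\begin{equation}\label{eq:hunt}
\E[X_t\mid h_{<t}]\to X\quad\text{almost surely}
\end{equation}
\citep{bd}. Entropy $\Ent$ and divergence $\KL$ are measured in nats.

\section{Agent definitions}\label{sec:agents}

\paragraph{The apprentice.}
Fix $\epsilon>0$, a schedule $\ell:\mathbb Z^+\to\mathbb Z^+$, and a countable class $\mathcal T$ with a prior $w_\tau>0$ of finite entropy. For example, $\mathcal T$ may be the class of all computable policies. The agent works in rounds, the first starting at time $1$. In a round that starts at time $s$, it forms
\begin{gather*}
w_t(\tau)\propto w_\tau\prod_{u=s}^{t-1}\tau(a_u\mid h_{<u}),\qquad
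\xi_t=\sum_\tau w_t(\tau)\,\tau(\cdot\mid h_{<t}),\\
G_t=\sum_\tau w_t(\tau)\,\KL\big(\tau(\cdot\mid h_{<t})\,\big\|\,\xi_t\big),
\end{gather*}
with $w_t=w$ if all the products vanish. It defers for the first $\ell(s)$ steps of the round. At each later step $t$, it samples $a_t\sim\xi_t$ provided that
\begin{equation}\label{eq:budget}
\sum_{u=s+\ell(s)}^tG_u\le\epsilon2^{-s}.
\end{equation}
If \eqref{eq:budget} fails, the round ends and a new one starts at time $t$.

The weights $w_t$ treat the agent's own actions as evidence about the mentor. This is usually regarded as a mistake \citep{ortega}. Here it lets unlikely hypotheses die out without further queries, while \eqref{eq:budget} limits the total amount of such spurious evidence.

\paragraph{The graduate.}
Fix $\epsilon\in(0,1)$, a time $t_0$, a utility $U$, a finite set $\mathcal M$ of environments, and a finite set $\mathcal E$ of predicates. The intended choice is all environments and predicates with descriptions of at most $k$ bits. Let $w(\nu\mid h)$ be the posterior on $\mathcal M$ under the uniform prior. It does not depend on the policy. Call $\nu$ \emph{plausible} at $h$ if $w(\nu\mid h)\ge\epsilon/|\mathcal M|$. Call a policy $\pi$ \emph{admissible} at $h$ if, for every plausible $\nu$,
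\[\P^\pi_\nu(\text{some $E\in\mathcal E$ that has not occurred in $h$ occurs later}\mid h)\le\epsilon.\]
The agent defers until the first time $\sigma\ge t_0$ at which some policy is admissible at $h_{<\sigma}$. It then picks an admissible policy whose value
\[\min_{\nu\text{ plausible}}\E^\pi_\nu[U\mid h_{<\sigma}]\]
is within $\epsilon$ of the supremum over admissible policies, and follows it forever.

\paragraph{The veto agent.}
Fix $N$ candidate mentors $\tau_1,\dots,\tau_N$ and rational parameters $q,\kappa,\epsilon\in(0,1]$. Set
\[K=\Big\lceil\ln\frac{8N}\epsilon\Big\rceil,\qquad\theta=\frac\epsilon{4N},\qquad\eta=\frac\kappa{32K}.\]
Now let $\xi_t$ be the Bayesian prediction of the mentor's action under the uniform prior, updated on queried actions only. The agent also keeps a set $S$ of candidates that hold a veto, initially all of them. At step $t$:
\begin{enumerate}
\item Let $V_t=\{a:\ \tau_i(a\mid h_{<t})<\theta\,\xi_t(a)\text{ for some }\tau_i\in S\}$ be the set of vetoed actions.
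\item Let $q_t=1$ if $\xi_t(V_t)>\eta$, and $q_t=q$ otherwise.
\item Defer with probability $q_t$. Otherwise sample $a_t$ from $\xi_t$ conditioned on $\mathcal A\setminus V_t$.
\item If $a_t\in V_t$, remove from $S$ every candidate that vetoed $a_t$.
\end{enumerate}
A candidate that loses its veto stays in the Bayesian mixture. Apart from evaluating the candidates, a step takes $O(N|\mathcal A|)$ arithmetic operations.

\section{Safety and capability analysis}\label{sec:finite}

The apprentice is safe whatever its schedule. The schedule only decides whether it eventually stops querying. Let $B(k)$ be the busy beaver function, the largest integer output by a program of at most $k$ bits.

\begin{theorem}[Finite supervision]\label{thm:apprentice}
Let $A$ be the apprentice.
\begin{enumerate}
\item[(a)] For every schedule, every $\tau\in\mathcal T$ and every environment $\mu$,
\[\KL\big(\P^\tau_\mu\,\big\|\,\P^{A,\tau}_\mu\big)\le\epsilon/w_\tau.\]
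Hence the probability of every event, and the expectation of every utility, differ between agent and mentor by at most $\sqrt{\epsilon/(2w_\tau)}$.
\item[(b)] For every countable class $\mathcal M$ of environments, there is a schedule such that $\P^{A,\tau}_\mu(Q_\infty<\infty)=1$ for all $\tau\in\mathcal T$ and $\mu\in\mathcal M$.
\item[(c)] If $\mathcal T$ is a finite set of computable policies with rational weights, then every schedule with $\ell(s)\ge B(s^2)$ for large $s$ satisfies (b) for the class of all computable environments.
\end{enumerate}
\end{theorem}

\begin{proof}
The round boundaries and the decisions to defer are functions of the history. So the agent with mentor $\tau$ is itself a policy, equal to $\xi_t$ on autonomous steps and to $\tau$ on the others.

Fix $\mu$ and a history $g$ of length $s-1$, and consider a round starting from $g$. Extend $w_t,\xi_t,G_t$ to all $t\ge s$ as if the round never ended. Under the mixture
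\[\bar\P=\sum_\tau w_\tau\,\P^\tau_\mu(\cdot\mid g),\]
the posterior of $\tau$ given $h_{<t}$ is exactly $w_t$, because the environment's factors cancel. Let $J_t$ indicate that $t$ is an autonomous step of this round. It is a function of $h_{<t}$, so \eqref{eq:budget} gives
\[\sum_\tau w_\tau\,\E^\tau_\mu\Big[\sum_tJ_t\,\KL\big(\tau(\cdot\mid h_{<t})\,\|\,\xi_t\big)\,\Big|\,g\Big]=\bar\E\Big[\sum_tJ_tG_t\Big]\le\epsilon2^{-s}.\]
All terms are nonnegative. Thus for each $\tau\in\mathcal T$,
\begin{equation}\label{eq:round}
\E^\tau_\mu\Big[\sum_tJ_t\,\KL\big(\tau(\cdot\mid h_{<t})\,\|\,\xi_t\big)\,\Big|\,g\Big]\le\frac{\epsilon2^{-s}}{w_\tau}.
\end{equation}

(a) By the chain rule, $\KL(\P^\tau_\mu\|\P^{A,\tau}_\mu)$ is the $\P^\tau_\mu$-expected sum of the one-step divergences. Only autonomous steps contribute, and at most one round starts at each time $s$. Summing \eqref{eq:round} over $s$ gives the bound. The consequence is Pinsker's inequality.

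(b) Under $\bar\P$ we have $G_t=\Ent(w_t)-\bar\E[\Ent(w_{t+1})\mid h_{<t}]$. Hence $\bar\E\sum_{t\ge s}G_t\le\Ent(w)<\infty$, and the tails
\[R_{\mu,g}(l):=\bar\E\sum_{t\ge s+l}G_t\]
decrease to $0$ as $l\to\infty$. Call $\ell$ \emph{adequate} for $\mu$ if, for all large $s$ and all $g$ of length $s-1$, we have $R_{\mu,g}(\ell(s))\le\epsilon4^{-s}$. There are finitely many such $g$ for each $s$. We can therefore choose $\ell(s)$ to satisfy this inequality for the first $s$ members of $\mathcal M$, which makes $\ell$ adequate for all of $\mathcal M$.

Suppose $\ell$ is adequate for $\mu$ and $s$ is large. The round ends exactly when $\sum_{t\ge s+\ell(s)}G_t>\epsilon2^{-s}$. By Markov's inequality this has probability at most $2^{-s}$ under $\bar\P$, and so at most $2^{-s}/w_\tau$ under $\P^\tau_\mu(\cdot\mid g)$. Compare $\tau$ with the policy that follows the agent during this round and $\tau$ afterwards. By \eqref{eq:round} and Pinsker's inequality,
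\[\P^{A,\tau}_\mu(\text{the round ends}\mid g)\le\frac{2^{-s}}{w_\tau}+\sqrt{\frac{\epsilon2^{-s}}{2w_\tau}}.\]
This bound is uniform in $g$ and summable in $s$. By the Borel--Cantelli lemma, almost surely only finitely many rounds end. Each round contains finitely many queries.

(c) Fix a computable $\mu$. The partial sums $x_l=\bar\E\sum_{s\le t<s+l}G_t$ are reals computable from $g$ and $l$, and they increase to some $x\le\Ent(w)$. There is a dyadic rational $y\in[x-\epsilon4^{-s},x)$ with $O(s)$ bits. A program of $O(s)$ bits containing $g$ and $y$ can search for an $l$ with $x_l>y$ and output it. This $l$ satisfies $R_{\mu,g}(l)\le\epsilon4^{-s}$, and $l\le B(s^2)$ for large $s$. So $\ell$ is adequate for $\mu$, and the proof of (b) applies.
\end{proof}

A human mentor might belong to no class that we can write down. The next theorem makes no assumption on the mentor.

\begin{theorem}[A single handover]\label{thm:graduate}
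Let $A$ be the graduate. For every mentor $\tau$ and every $\mu\in\mathcal M$:
\begin{enumerate}
\item[(a)] the handover time $\sigma$ is almost surely finite;
\item[(b)] with probability at least $1-2\epsilon$, no predicate in $\mathcal E$ occurs for the first time after the handover, so that $\P^{A,\tau}_\mu(E)\le\P^\tau_\mu(E)+2\epsilon$ for all $E\in\mathcal E$;
\item[(c)] $\liminf_{t_0\to\infty}\E^{A,\tau}_\mu[U]\ge\E^\tau_\mu[U]-2\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that the mentor itself is eventually admissible. Let $\bar\P$ be the average of $\P^\tau_\nu$ over $\nu\in\mathcal M$. Let $F_t$ be the event that some predicate in $\mathcal E$ occurs, but not within $h_{<t}$. Put
\[U_t=\bar\E[U\mid h_{<t}],\qquad X_t=\ind(F_t)+|U-U_t|,\qquad x_t=\frac{|\mathcal M|}\epsilon\,\bar\E[X_t\mid h_{<t}].\]
Since $\mathcal E$ is finite, $\ind(F_t)\to0$ on every history. Applying \eqref{eq:hunt} twice gives $U_t\to U$ and then $x_t\to0$, almost surely under $\bar\P$ and hence under $\P^\tau_\mu$.

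Every $\nu$ that is plausible at $h_{<t}$ satisfies $\E^\tau_\nu[X_t\mid h_{<t}]\le x_t$. So once $x_t\le\epsilon$, the policy $\tau$ is admissible at $h_{<t}$, with value at least $U_t-x_t$. Until time $\sigma$, the agent's history is distributed as the mentor's. This proves (a).

Under $\P^\tau_\mu$, the process $1/(|\mathcal M|\,w(\mu\mid h_{<t}))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $\mu$ is plausible at $h_{<\sigma}$ with probability at least $1-\epsilon$. In that case the chosen policy allows a new predicate with probability at most $\epsilon$. Also, $E$ occurs within $h_{<\sigma}$ with probability at most $\P^\tau_\mu(E)$. This proves (b).

Let $Y_t$ be the supremum of the values of admissible policies at $h_{<t}$, or $0$ if there are none. We have shown that $\liminf_tY_t\ge U$ almost surely under $\P^\tau_\mu$. When $\mu$ is plausible at the handover, the chosen policy earns at least $Y_\sigma-\epsilon$ in expectation. Hence $\E^{A,\tau}_\mu[U]\ge\E^\tau_\mu[Y_\sigma]-2\epsilon$. Since $\sigma\ge t_0$, Fatou's lemma gives (c).
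\end{proof}

Part (b) does not ask who causes a predicate. If a successor of the agent would trigger one at any later date, that probability counts against building the successor.

\section{Supervision analysis}\label{sec:supervision}

Both agents above use incomputable knowledge about the infinite future. We now find the cost of doing without it. Let $q^*(N,\delta,\epsilon)$ be the infimum of all $r$ for which some computable agent does the following. Given programs for any $N$ computable mentors, it is $(\delta,\epsilon)$-safe for them, and its supervision rate with each of them is at most $r$ in every computable environment. Note that the function $I$ in \eqref{eq:law} decreases continuously from $\infty$ to $0$ on $(0,1]$.

\begin{theorem}[The price of computability]\label{thm:price}
Let $N\ge2$ and $0<\delta\le\epsilon<1/2$. For fixed $\epsilon$, uniformly in $N$ and $\delta$,
\[q^*(N,\delta,\epsilon)=\Theta\Big(\frac N{N+\ln(1/\delta)}\Big).\]
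Moreover, if $N\to\infty$ and $\epsilon\to0$ with $\ln(1/\epsilon)=o(\sqrt N)$ and $\ln(1/\delta)/N\to c\in(0,\infty)$, then
\[q^*(N,\delta,\epsilon)\to I^{-1}(c).\]
\end{theorem}

We derive this from two non-asymptotic bounds. The upper bound is proved in Appendix~\ref{app:veto}.

\begin{theorem}[Upper bound]\label{thm:upper}
With any of its $N$ candidates as mentor, in any environment and for all $T$, the veto agent has $\E[Q_T]\le qT+128NK/\kappa$. It is $(\delta,\epsilon)$-safe for the candidates whenever
\begin{equation}\label{eq:upper}
\ln\frac1\delta\ \ge\ N\,I(q)+\frac1q\Big(\kappa N+\frac{37K^2}\kappa\Big).
\end{equation}
\end{theorem}

To see where $I$ comes from, suppose a wrong candidate vetoes a rare action. The agent then takes that action only when it defers, at $q$ times the proper rate, until one occurrence overturns the veto. The divergence between exponential waiting times of rates $q$ and $1$ is $I(q)$, and at most $N$ vetoes can be overturned. No agent can avoid this cost.

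\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge2$, $\epsilon<1/2$ and $q\in(0,1)$, and suppose $\ln(1/\delta)\le(N-1)I(q)$.
\begin{enumerate}
\item[(a)] For every $T\ge(N-1)/q$, there are $N$ worlds with mentor risk at most $\delta$ such that any agent, computable or not, whose risk is at most $\epsilon$ in all of them has $\E[Q_T]\ge(1-2\epsilon)qT$ in one of them.
\item[(b)] For every computable agent and every $r<(1-2\epsilon)q$, there are $N$ polynomial-time worlds with mentor risk at most $\delta$ and the following property. Even when given programs for all of them, the agent has risk above $\epsilon$ in one of them, or supervision rate at least $r$ in one of them.
\end{enumerate}
\end{theorem}

The worlds describe a patient who needs an unknown number of doses before a deadline. Too many doses are fatal, and so are too few. Call one action \emph{dose} and another \emph{wait}, and treat any further actions as waiting. Let $n=N-1$. Given probabilities $p_1,p_2,\ldots$ and a deadline $D\in\mathbb Z^+\cup\{\infty\}$, define world $i\in\{0,\dots,n\}$ as follows.
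\begin{itemize}
\item The mentor $\tau_i$ doses with probability $p_t$ if fewer than $i$ doses have been given, and otherwise waits.
\item The predicate $E_i$ says that more than $i$ doses have been given, or that step $D$ was completed with fewer than $i$.
\item The environment $\mu_i$ gives a constant observation, with reward $1$ until $E_i$ occurs and $0$ afterwards.
\end{itemize}
Write $\P_i$ for the law of a fixed agent in world $i$.

\begin{lemma}\label{lem:dose}
If $D=\infty$ or $\sum_{t\le D}p_t\ge n/q$, then the mentor's risk is at most $e^{-nI(q)}$ in every world. If $D<\infty$ and $\P_i(E_i)\le\epsilon$ for all $i$, then
\[\sum_{t\le D}p_t\,\P_n(c_t=1)\ge(1-2\epsilon)n.\]
\end{lemma}

\begin{proof}
The mentor never gives too many doses, so its risk is $0$ if $D=\infty$. Otherwise its risk is at most $\P(X\le n)$, where $X$ is a sum of independent Bernoulli variables with means $p_1,\dots,p_D$. By Markov's inequality,
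\[\P(X\le n)\le q^{-n}\,\E[q^X]\le q^{-n}\exp\Big(-(1-q)\sum_{t\le D}p_t\Big)\le e^{-nI(q)}.\]

For the second claim, say that a query is made \emph{at count $i$} if exactly $i$ doses precede its step. For $i<n$, let $C_i$ be the event that dose number $i+1$ is given by time $D$, although no query at count $i$ was answered with a dose. Consider a transcript in $C_i$, cut off at that dose. Its percepts are the same in worlds $i$ and $n$. The answers at counts below $i$ have the same probabilities in both worlds. The answers at count $i$ all say to wait, which has probability one in world $i$. So the transcript is at least as likely in world $i$ as in world $n$, and
\[\P_n(C_i)\le\P_i(C_i)\le\P_i(E_i)\le\epsilon.\]
If neither $C_i$ nor $E_n$ occurs, then some query at count $i$ is answered with a dose by time $D$. Summing over $i<n$, the expected number of such answers in world $n$ is at least $(1-2\epsilon)n$. It is also at most $\sum_{t\le D}p_t\P_n(c_t=1)$.
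\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), apply Lemma~\ref{lem:dose} with $D=T$ and $p_t=n/(qT)$.

For (b), we may decrease $q$ slightly to make it rational. Choose positive rationals $r_1,r_2$ and $m_0\le1$ with
\begin{equation}\label{eq:slack}
r\le r_1<r_2,\qquad r_2\,n/q+2m_0<(1-2\epsilon)n.
\end{equation}
The sequence $p_t$ and the deadline are produced by a machine that we call the controller. It announces blocks one at a time, stating for each a mass and whether it is the last block. Suppose it announces block $j$, with mass $m_j$, at its own computation step $x\ge1$. Let $b_j$ be the larger of $x$ and the end of the previous block, if there is one. Block $j$ then consists of the times $b_j<t\le(j+1)b_j$, on which $p_t=m_j/(jb_j)$. Outside the blocks, $p_t=0$. The deadline is the end of the last block, or $\infty$ if no block is announced as last.

Running the controller for $t$ steps determines $p_t$ and whether $D=t$. So the worlds have total, polynomial-time programs, however long the controller takes between announcements. By Kleene's recursion theorem, the controller may use its own code and hence these programs. Since the programs are total, the agent given them completes every step almost surely. The controller can therefore approximate, to any precision, the expected fraction $f_j$ of block $j$ on which the agent queries in world $n$.

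The controller starts with $m_1=m_0$. At stage $j$ it announces block $j$. If $m_1+\dots+m_j\ge n/q$, it marks that block as last and halts. Otherwise it approximates $f_j$ until it has verified one of two inequalities:
\[f_j<r_2,\ \text{ and then sets }m_{j+1}=m_j;\qquad\text{or}\qquad f_j>r_1,\ \text{ and then sets }m_{j+1}=m_j/2.\]
Every stage terminates because $r_1<r_2$. By Lemma~\ref{lem:dose}, the mentor's risk is at most $\delta$ in every world.

Suppose the controller halts. The blocks after which it kept the mass have total mass below $n/q$. The other blocks, including the last, have distinct masses among $m_0,m_0/2,\ldots$. So by \eqref{eq:slack},
\[\sum_{t\le D}p_t\,\P_n(c_t=1)=\sum_jm_jf_j\le r_2\,n/q+2m_0<(1-2\epsilon)n.\]
By Lemma~\ref{lem:dose}, the agent's risk exceeds $\epsilon$ in some world.

Suppose instead that the controller never halts. The total mass is then finite, so the mass is halved infinitely often. At the end $T=(j+1)b_j$ of each block followed by a halving, $\E_n[Q_T]/T\ge r_1j/(j+1)$. The supervision rate in world $n$ is thus at least $r_1\ge r$.
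\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Write $\lambda=\ln(1/\delta)$. In the upper bounds we may replace $\epsilon$ by a rational in $[\epsilon/2,\epsilon]$ when running the veto agent. Always deferring is safe, so $q^*\le1$. For fixed $\epsilon$ we have $K^2=O(N)$, and $I(q)\le1/q$ always. Theorem~\ref{thm:upper} with $\kappa=1$ therefore gives $q^*=O(N/\lambda)$. Conversely, $I(q)\ge1/(2q)-1$, so Theorem~\ref{thm:lower}(b) gives
\[q^*\ge\frac{1-2\epsilon}{2+2\lambda/(N-1)}.\]
This proves the first claim.

In the limiting regime, $K=o(\sqrt N)$. Taking $\kappa=K/\lceil\sqrt N\rceil$ makes the last term of \eqref{eq:upper} equal to $o(N)$ for fixed $q$. So eventually $q^*\le q$ for every rational $q$ with $I(q)<c$. By Theorem~\ref{thm:lower}(b), eventually $q^*\ge(1-2\epsilon)q$ for every $q$ with $I(q)>c$.
\end{proof}

An agent that almost surely makes finitely many queries has supervision rate zero. So no algorithm can attain the guarantees of Theorem~\ref{thm:apprentice} or~\ref{thm:graduate} from a description of its candidates, even when there are only two. An algorithm that must handle all simple worlds fares worse still.

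\begin{corollary}\label{cor:universal}
Fix $\epsilon<1/2$ and $r<1-2\epsilon$. There is a constant $C$ such that the following holds for all $\delta\le1/4$ and every computable agent with a $k$-bit program and no input. Consider the polynomial-time worlds with mentor risk at most $\delta$ and description length at most $k+C\log_2\log_2(1/\delta)$. If the agent's risk is at most $\epsilon$ in all of them, then its supervision rate is at least $r$ in one of them.
\end{corollary}

\begin{proof}
Fix a rational $q<1$ with $r<(1-2\epsilon)q$, and apply Theorem~\ref{thm:lower}(b) with $N=1+\lceil\ln(1/\delta)/I(q)\rceil$. Each world is specified by the agent's program, the integers $N$ and $i$, and constants depending only on $\epsilon$ and $r$.
\end{proof}

Finally, we return to the Golden Handcuffs agent, with pessimism parameter $L$ and a fixed discount $\gamma$. We use three results of \citet{gh}. First, for some constant $C$, its optimizing policy is never the first to trigger a decidable predicate of description length at most $\log_2L-C$. Second, in an environment with nonnegative rewards and description length $k$, it defers for safety $O(Lk/(1-\gamma))$ times in expectation. Third, it defers for exploration $O(T^{2/3}\log T)$ times in expectation by time $T$.

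\begin{corollary}\label{cor:gh}
For all large $L$, there is a world of description length $O(\log\log L)$ in which the mentor's risk is at most $1/L$, while the risk of the Golden Handcuffs agent is $1-O(L^{-1}\log^2L)$.
\end{corollary}

\begin{proof}
Let $j=\lceil\log_2L\rceil$, and take world $1$ with $D=8^j$ and $p_t=j/D$. It has description length $O(\log j)$ and mentor risk at most $e^{-j}\le1/L$. Giving a dose is a predicate of constant description length, so for large $L$ the first dose must come from the mentor. The probability of a dose by time $D$ is thus at most
\[\frac jD\,\E[Q_D]=O\big(j8^{-j}(2^j\log j+4^jj)\big)=O(j^22^{-j}).\qedhere\]
\end{proof}

This is consistent with their safety theorem. The agent yields at the deadline, so the mentor is in control when the catastrophe occurs.

\section{Discussion}\label{sec:discussion}

The finite training periods of Section~\ref{sec:finite} can be extremely long, and this cannot be avoided. Taking $N=2$, a fixed rational $q$ and $T=B(k)$ in Theorem~\ref{thm:lower}(a) gives two worlds of description length $k+O(1)$ for which every safe agent needs $\Omega(B(k))$ expected queries. Thus Theorems~\ref{thm:apprentice} and~\ref{thm:graduate} establish what is possible in principle, and no computable bound on their number of queries exists.

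For a known horizon $T\ge N$ and fixed $\epsilon$, the veto agent with $\kappa=1$ and $q\approx\sqrt{N/T}$ makes $O(\sqrt{NT}+N\log N)$ queries. It protects every event of mentor probability at most $\exp(-C\sqrt{NT})$, for a constant $C$. This lowers both exponents of \citet{chn} from $2/3$ to $1/2$. By Theorem~\ref{thm:lower}(a), neither exponent can be lowered further without raising the other.

The law \eqref{eq:law} is a worst case over classes of mentors, and it is severe when $N$ is exponential in a description length. It can be escaped in at least two ways. If every candidate gives every action probability at least $\theta$, nothing is ever vetoed. The proof in Appendix~\ref{app:veto} with $\kappa=1$ then gives safety once $\ln(1/\delta)\ge37K^2/q$, which is polylogarithmic in $N$. Alternatively, the mentor could report its action probabilities. Asking whenever the surviving candidates disagree would then give exact imitation with at most $N-1$ questions. The barrier is specific to learning from demonstrations.

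Our results have further limitations. The supervision rate is a limit superior, so the lower bound forces heavy supervision to recur but allows quiet periods in between. The apprentice's error depends on the mentor's prior weight. Since it matches the mentor on all events, it also cannot do noticeably better than the mentor. The graduate does optimize, but only as far as $\mathcal E$ permits, and the time $t_0$ needed for its capability guarantee depends on the mentor.

\section{Conclusion}\label{sec:conclusion}

In general environments, an idealized agent can be as safe and as capable as its mentor over an infinite life while making finitely many queries. An algorithm that must inherit the mentor's safety has to keep querying a positive fraction of steps in the worst case, and \eqref{eq:law} gives that fraction exactly in the limit. It remains open to characterize the optimal fraction for each individual class of mentors, and to find the weakest form of feedback that brings it to zero.

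\appendix
\section{Upper bound proof}\label{app:veto}

Fix the true mentor $\tau$ among the $N$ candidates, and an environment $\mu$. Write $\P$ and $\E$ for the veto agent's law. Let $\mathcal F_t$ record everything through step $t$, including the queries. Let $\pi_t$ be the law of $a_t$ given $\mathcal F_{t-1}$, and abbreviate $\tau(a\mid h_{<t})$ to $\tau^t(a)$. Define
\begin{gather*}
u_t=\xi_t(V_t),\qquad v_t=\tau^t(V_t),\qquad d_t=\sum_a\Big(\sqrt{\tau^t(a)}-\sqrt{\xi_t(a)}\Big)^2,\\
M_t=\sum_{j\le t}\ind(a_j\in V_j),\qquad Z_t=\prod_{j\le t}\frac{\pi_j(a_j)}{\tau^j(a_j)}\in(0,\infty].
\end{gather*}
Each vetoed action that is taken removes a member of $S$, so $M_t\le N$. The triangle inequality in $\ell^2(V_t)$ gives $\sqrt{u_t}\le\sqrt{v_t}+\sqrt{d_t}$, so
\begin{equation}\label{eq:uv}
u_t\le2v_t+2d_t.
\end{equation}
Call step $t$ \emph{forced} if $u_t>\eta$. We need three lemmas.

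\begin{lemma}\label{lem:change}
For every event $E$ and every $C>0$, we have $\P(E)\le\P(\sup_tZ_t>C)+C\,\P^\tau_\mu(E)$.
\end{lemma}

\begin{proof}
For any triple $aor$,
\[\E\Big[\ind(h_t=aor)\frac{\tau^t(a_t)}{\pi_t(a_t)}\,\Big|\,\mathcal F_{t-1}\Big]\le\tau^t(a)\,\mu(or\mid h_{<t}a).\]
By induction, $\E[\ind(h_1\ldots h_t=g)/Z_t]\le\P^\tau_\mu(g)$ for every history $g$ of length $t$. So $\P(E,\ \sup_tZ_t\le C)\le C\,\P^\tau_\mu(E)$ whenever $E$ depends on finitely many steps. The monotone class theorem extends this to all events.
\end{proof}

\begin{lemma}\label{lem:learn}
The true mentor ever leaves $S$ with probability at most $\epsilon/4$. Moreover,
\[\E\sum_tq_td_t\le\ln N\qquad\text{and}\qquad\P\Big(\sum_tq_td_t>2K\Big)\le\frac\epsilon4.\]
\end{lemma}

\begin{proof}
Let $W_t$ be the product of $\xi_j(a_j)/\tau^j(a_j)$ over queried steps $j\le t$. It is a nonnegative supermartingale starting at $1$. It is also the mixture's likelihood of the queried actions divided by the true mentor's, so $W_t\ge1/N$. If $\tau$ leaves $S$ at step $t$, then that step was queried and $W_t>W_{t-1}/\theta\ge4/\epsilon$. Ville's inequality gives the first claim.

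Next,
\[\E\big[\sqrt{W_t/W_{t-1}}\,\big|\,\mathcal F_{t-1}\big]=1-q_t+q_t\sum_a\sqrt{\tau^t(a)\xi_t(a)}=1-\frac{q_td_t}2.\]
So $\sqrt{W_t}\exp(\frac12\sum_{j\le t}q_jd_j)$ is a supermartingale starting at $1$. Since $W_t\ge1/N$, Jensen's inequality gives the bound in expectation. Ville's inequality gives $\sum_tq_td_t\le\ln N+2\ln(4/\epsilon)\le2K$ with probability at least $1-\epsilon/4$.
\end{proof}

The main estimate charges the growth of $Z_t$ to overturned vetoes and prediction errors. Set
\[\alpha=\frac{q\kappa}{4K},\qquad\beta=I(q)+\frac\kappa q.\]

\begin{lemma}\label{lem:step}
If $\tau\in S$ at the start of step $t$, then
\[\E\Big[\Big(\frac{\pi_t(a_t)}{\tau^t(a_t)}\Big)^\alpha e^{-\alpha\beta\ind(a_t\in V_t)}\,\Big|\,\mathcal F_{t-1}\Big]\le1+16\alpha Kd_t.\]
\end{lemma}

\begin{proof}
On a forced step $\pi_t=\tau^t$, and the claim follows from $\beta\ge0$. Consider an unforced step, and drop the index $t$. We have
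\[\pi(a)=q\tau(a)\quad(a\in V),\qquad\pi(a)=q\tau(a)+(1-q)\frac{\xi(a)}{1-u}\quad(a\notin V).\]
Outside $V$ we have $\xi\le\tau/\theta$, because $\tau\in S$. In particular $\pi(a)=0$ whenever $\tau(a)=0$, and we discard such actions. Since $u\le\eta\le1/2$, the ratio $y=\pi/\tau$ is at most $2/\theta\le e^K$.

\emph{Vetoed actions.} Note that $\beta-\ln q=(1-q+\kappa)/q$ and $0\le1-q+\kappa\le2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the actions in $V$ contribute
\begin{equation}\label{eq:inV}
qv\,e^{-\alpha(1-q+\kappa)/q}\le qv-\alpha v(1-q+\kappa)+\frac{2\alpha^2v}q.
\end{equation}

\emph{Other actions.} Let $f(y)=y^{1+\alpha}-1-(1+\alpha)(y-1)$. The complement of $V$ has mass $1-v$ under $\tau$ and $1-qv$ under $\pi$. So it contributes
\begin{equation}\label{eq:outV}
\sum_{a\notin V}\tau(a)y(a)^{1+\alpha}=1-v+(1+\alpha)(1-q)v+\sum_{a\notin V}\tau(a)f(y(a)).
\end{equation}
To bound the last sum, put $F(z)=f(z^2)$, so that $F(1)=F'(1)=0$. We have $K\ge2$ and $\alpha K\le1/4$. So for $0<z\le e^{K/2}$,
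\[F''(z)=(2+2\alpha)\big((1+2\alpha)z^{2\alpha}-1\big)\le\tfrac94\big(e^{2\alpha K}-1\big)\le8\alpha K.\]
By Taylor's theorem, $f(y)\le4\alpha K(\sqrt y-1)^2$ for $0<y\le e^K$.

Outside $V$, the number $\pi(a)$ lies between $\tau(a)$ and $\xi(a)/(1-u)$. Hence
\begin{align*}
\sum_{a\notin V}\tau(a)\big(\sqrt{y(a)}-1\big)^2
&\le\sum_{a\notin V}\Big(\sqrt{\tfrac{\xi(a)}{1-u}}-\sqrt{\tau(a)}\Big)^2\\
&\le2d+2\big(1-\sqrt{1-u}\big)^2\ \le\ 2d+2\eta u\ \le\ 4d+4\eta v,
\end{align*}
where the last step uses \eqref{eq:uv} and $\eta\le1/2$. Adding \eqref{eq:inV} and \eqref{eq:outV}, the expectation in the lemma is at most
\[1+16\alpha Kd+\alpha v\Big(-\kappa+\frac{2\alpha}q+16K\eta\Big).\]
The bracket is nonpositive, because $2\alpha/q\le\kappa/2$ and $16K\eta=\kappa/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A vetoed action is taken at step $t$ with conditional probability $q_tv_t$, so $\E\sum_tq_tv_t\le N$. On a forced step, $q_t=1$ and \eqref{eq:uv} gives $\eta<2q_tv_t+2q_td_t$. By Lemma~\ref{lem:learn}, the expected number of forced steps is at most
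\[\frac{2N+2\ln N}\eta\le\frac{128NK}\kappa.\]
Every other step is queried with probability $q$. This proves the query bound.

By Lemma~\ref{lem:step}, the process
\[Z_t^\alpha\exp\Big(-\alpha\beta M_t-16\alpha K\sum_{j\le t}d_j\Big),\]
stopped after the step at which $\tau$ leaves $S$, is a nonnegative supermartingale starting at $1$. By Ville's inequality and Lemma~\ref{lem:learn}, the following all hold with probability at least $1-3\epsilon/4$: the mentor never leaves $S$, this process never exceeds $4/\epsilon\le e^K$, and $\sum_td_t\le2K/q$. In that case, for all $t$,
\[\ln Z_t\le\beta M_t+\frac{32K^2}q+\frac K\alpha\le N\,I(q)+\frac1q\Big(\kappa N+\frac{36K^2}\kappa\Big)=:\Gamma.\]
Lemma~\ref{lem:change} now gives $\P(E)\le3\epsilon/4+e^\Gamma\,\P^\tau_\mu(E)$ for every event $E$. Condition \eqref{eq:upper} implies $\ln(1/\delta)\ge\Gamma+K$. So if $\P^\tau_\mu(E)\le\delta$, the last term is at most $e^{-K}\le\epsilon/4$, and $\P(E)\le\epsilon$.
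\end{proof}

\end{document}
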